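# Wild refitting for black box model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wainwright introduced wild refitting to bound prediction error from above, but his experiments also use it to choose between predictors, and for that purpose an upper bound is not enough. We ask whether it chooses well. We study least squares over arbitrary closed convex sets, under independent symmetric noise with unknown and unequal variances. Up to an offset shared by all predictors, a deviation term and a pilot error, one refit at noise scale $\rho\ge1$ returns the realized squared error times a factor between $\rho-\sqrt{1+(\rho-1)^2}$ and $1+2\rho$. The ratio of these factors is the exact constant in the resulting oracle inequality, and no such inequality holds for $\rho\le1$. We then remove the pilot error by refitting each candidate on the wild data of its rivals. This rule competes with the realized error of every candidate, up to a remainder given by the largest coordinate cube that nearly fits inside that candidate's constraint set. No estimator can avoid a remainder of this kind.

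## 1 Introduction

Most prediction methods have a tuning parameter, so a data analyst typically ends up with several predictors $\hat f_1,\dots,\hat f_M$ of a regression function $f^*$, all fit on the same data. A good rule for choosing an index $\hat k$ should satisfy an *oracle inequality*
$$
\|\hat f_{\hat k}-f^*\|_n^2\le K\min_k\|\hat f_k-f^*\|_n^2+\text{remainder}. \tag{1}
$$
The benchmark here is the error that each predictor actually makes on the given dataset.

Wainwright [18] proposed *wild refitting* as a black box method for bounding such errors. One attaches random signs to the residuals, scales them by $\rho$, adds them to the fit, and runs the method again. In his experiments, minimizing the resulting estimate over a tuning parameter often comes close to the best choice. His theory does not explain this, since an upper bound can be loose by different amounts for different candidates. Nor can one appeal to consistency of the bootstrap, which fails already for monotone estimation [14].

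### 1.1 Methods for model selection

Hu and Simchi-Levi [11] have extended wild refitting to other losses, to asymmetric noise and to random design. Their guarantees, like the original ones, are upper bounds.

For unknown heteroskedastic noise, inequalities of the form (1) are available for linear estimators. See Andrews [1], Arlot [2] on resampling penalties for histograms, Navarro and Saumard [13] on localized bases, and Spokoiny and Willrich [15] on wild bootstrap tuning of ordered families. Several of these results have a leading constant close to one.

For nonlinear estimators, Baraud et al. [3] and Bellec and Zhang [4] prove oracle inequalities under homoskedastic Gaussian noise, and Efron [10] discusses bootstrap estimates of covariance penalties. Local Rademacher penalties [12] allow more general distributions, but they compete with a complexity bound in place of the realized error. Hold-out methods compete with predictors fit on part of the data. We know of no earlier result of the form (1) that covers general convex constraints under unknown heteroskedastic noise.

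### 1.2 Contributions

For least squares over closed convex sets, which need not be nested or contain $f^*$, we establish the following.

(a) A single wild refit tracks the realized error from both sides. When the pilot error is negligible, selection by wild refitting satisfies (1) for every $\rho>1$, with leading constant
$$
K(\rho)=\frac{1+2\rho}{\rho-\sqrt{1+(\rho-1)^2}}. \tag{2}
$$

(b) This constant is exact, and for $\rho\le1$ no finite constant works.

(c) A tournament based on wild refits satisfies an oracle inequality with no pilot error. Its remainder depends only on the candidate being competed with, and the number of refits does not depend on $n$.

(d) That remainder is necessary. This yields a characterization of the families of convex sets in which selection is possible at a purely parametric price.

**Organization.** Section 2 describes the problem and the two selection rules. Section 3 states the guarantees, and Section 4 applies them to examples. Proofs are in Section 5, and Section 6 concludes.

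## 2 Problem set-up

### 2.1 Constrained least squares in fixed design

We identify a function with its vector of values at the $n$ design points. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and set $\|f\|_n=|f|/\sqrt n$ and $\langle f,g\rangle_n=\langle f,g\rangle/n$. The coordinatewise product is denoted by $\circ$. The letter $c$ stands for universal constants whose values may change from line to line.

We observe $y=f^*+w$, and assume throughout only that
$$
w_1,\dots,w_n\ \text{are independent, each with a symmetric distribution.} \tag{3}
$$
Let $\mathcal C_1,\dots,\mathcal C_M\subseteq\mathbb R^n$ be fixed nonempty closed convex sets. We have black box access to their Euclidean projections $\Pi_k$. The candidates and their errors are
$$
\hat f_k=\Pi_k(y),\qquad \hat r_k=\|\hat f_k-f^*\|_n .
$$
We drop the index when discussing a single set. Given a confidence parameter $t\ge1$, we put $\tau_n=t\|w\|_\infty/\sqrt n$.

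### 2.2 The wild criterion

Let $\tilde f$ be a pilot estimate, by default $\hat f$ itself, and let $\varepsilon$ be a vector of independent Rademacher signs, independent of the data. Following [18], the wild refit and the wild optimism are
$$
f^\diamond_\rho=\Pi\big(\hat f+\rho\,\varepsilon\circ(y-\tilde f)\big),\qquad
\mathrm{Opt}^\diamond_\rho=\langle\varepsilon\circ(y-\tilde f),\,f^\diamond_\rho-\hat f\rangle_n .
$$
The latter stands in for the true optimism $\mathrm{Opt}^\star=\langle w,\hat f-f^*\rangle_n$. The *wild criterion* selects a candidate minimizing $\|y-\hat f\|_n^2+2\,\mathrm{Opt}^\diamond_\rho$. Subtracting $\|w\|_n^2$, which is the same for all candidates, shows that it minimizes
$$
\mathcal E^\diamond_\rho:=\hat r^2+2\big(\mathrm{Opt}^\diamond_\rho-\mathrm{Opt}^\star\big). \tag{4}
$$

### 2.3 A simple illustration: boxes

Take $f^*=0$, Rademacher noise and $\mathcal C=[-\theta,\theta]^n$ with $\theta\le1$. Then $\hat r^2=\theta^2$ and $\mathrm{Opt}^\star=\theta$. For small $\theta$, knowing the optimism up to a constant factor says nothing useful about (4). We need to know it up to an additive error of order $\hat r^2$.

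The case $\theta=1$ shows a second difficulty. The default residuals vanish, so the wild criterion prefers the box to the set $\{0\}$, which makes no error. Yet the same data could have come from a noiseless model with $f^*\in\{-1,1\}^n$, and then the box would be the right choice.

### 2.4 A wild tournament

Our second rule is designed for lists that may contain such interpolating candidates. It uses the default wild responses at scale one, and refits every method on each of them:
$$
y^k=\hat f_k+\varepsilon\circ(y-\hat f_k),\qquad F_{jk}=\Pi_j(y^k).
$$
Let $F'_{jk}$ be the same refit with an independent sign vector $\varepsilon'$. Let $T_{jk}(x)=|x-\Pi_kx|^2-|x-\Pi_jx|^2$ be the difference of training errors. Averaging over the signs only, define
$$
\begin{aligned}
X_{jk}&=\mathbb E_\varepsilon|F_{jk}-\hat f_j|^2, &
V_{jk}&=\tfrac12\mathbb E_\varepsilon|F_{jk}-F'_{jk}|^2,\\
L_{jk}&=\mathbb E_\varepsilon T_{jk}(y^k)-T_{jk}(y), &
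Q_{jk}&=\mathbb E_\varepsilon\sum_{i:\,\varepsilon_i=\varepsilon'_i}(F_{jk}-F'_{jk})_i^2 .
\end{aligned}\tag{5}
$$

> **Wild tournament**
>
> *Inputs:* a tolerance $\gamma\in(0,1/2]$, a parameter $t\ge1$ and a number of draws $B$. Put $\delta=\gamma^2/300$.
>
> (i) Draw $B$ independent pairs $(\varepsilon,\varepsilon')$ and split them into $\lceil8t^2\rceil$ equal groups. Estimate each quantity in (5) by the median of its group means, and use these estimates in step (ii).
>
> (ii) Each pair $\{j,k\}$ plays a match of up to three rounds. With $G=|\hat f_j-\hat f_k|$, candidate $k$ is *flagged*
>
> - in round 1 if $\sqrt{X_{kk}}+\|y-\hat f_k\|_\infty>\delta G$;
> - in round 2 if $V_{kj}\ge G^2/50$ and $Q_{kj}\le3\delta G^2$;
> - in round 3 if $D_{jk}:=|L_{jk}|+3G\sqrt{X_{jk}}\ge G^2$.
>
> The same tests apply to $j$ with the indices exchanged. The match stops at the first round with a flag. If exactly one candidate is flagged in that round, the other wins. In all other cases the smaller index wins.
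>
> (iii) The score of $k$ is the largest distance $|\hat f_j-\hat f_k|$ to a candidate $j$ that beats it, or zero if there is none.
>
> *Output:* an index $\hat k$ of smallest score.

Round 1 flags a candidate that moves under its own wild noise or leaves a very large residual. Round 2 flags one that copies its rival's wild signs coordinate by coordinate. Round 3 flags one whose wild data fail to reproduce the rival's observed behavior, in the spirit of Cox's test of separate families [7]. Step (iii) is Birgé's device for turning tests into an estimator [5].

## 3 Analysis and non-asymptotic guarantees

Theorems 1 and 2 determine the worst-case behavior of the wild criterion. Theorem 3 gives the guarantee for the tournament, and Theorem 4 shows that its remainder is needed.

### 3.1 Two-sided bounds for the wild criterion

Put $\alpha(\rho)=\rho-\sqrt{1+(\rho-1)^2}$. This function increases from $\alpha(1)=0$ towards one.

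**Theorem 1 (Two-sided bound).** *For any closed convex set, any pilot $\tilde f$ and any $\rho\ge1$, with probability at least $1-ce^{-t^2}$,*
$$
\alpha(\rho)\,\hat r^2-H_n-8A_n\ \le\ \mathcal E^\diamond_\rho\ \le\ (1+2\rho)\,\hat r^2+\rho H_n+8A_n . \tag{6}
$$
*Here the deviation term is $H_n=c\,\tau_n^{1/2}(\hat r+\tau_n)^{3/2}$, and the pilot error is*
$$
A_n=\sup\Big\{\big|\langle\varepsilon\circ(\tilde f-f^*),f-\hat f\rangle_n\big|:\ f\in\mathcal C,\ \|f-\hat f\|_n\le c\rho\big(\hat r+\tau_n+\|\tilde f-f^*\|_n\big)\Big\}.
$$

See Section 5.1 for the proof. Apart from the absolute value and the radius, $A_n$ is the pilot error of [18]. Unlike in that paper, $\rho$ is fixed in advance and need not be matched to an unknown radius. By (4), the theorem says that the wild optimism misses the true one by $O(\hat r^2)$, even when both are far larger than $\hat r^2$.

Young's inequality gives $H_n\le\eta\hat r^2+c_\eta\tau_n^2$ for any $\eta>0$. Applying the lower bound in (6) to the selected candidate and the upper bound to the best one yields the following.

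**Corollary 1.** *For $\rho>1$ and $\eta>0$, with probability at least $1-cMe^{-t^2}$, the wild criterion selects an index with*
$$
\hat r_{\hat k}^2\le\big(K(\rho)+\eta\big)\min_k\hat r_k^2+c_{\rho,\eta}\Big(\tau_n^2+\max_kA_{n,k}\Big).
$$

Neither the constant nor the range of $\rho$ can be improved, even with perfect residuals.

**Theorem 2 (Sharpness).** *Let $f^*=0$, let the noise be Rademacher, and let $\tilde f=f^*$, so that $A_n=0$. Suppose that $\rho>1$ and $0<K<K(\rho)$, or that $0<\rho\le1$ and $0<K<\infty$. Then there is a sequence of pairs $(\mathcal C_1,\mathcal C_2)$ such that $n\hat r_2^2\to\infty$ and, with probability tending to one, the wild criterion selects $\mathcal C_1$ although $\hat r_1^2\ge K\hat r_2^2$.*

See Section 5.3 for the proof, which also shows that both factors in (6) are attained asymptotically. The ordinary wild bootstrap, with $\rho=1$, therefore sits exactly at the threshold and fails there. The best worst-case constant is about $8.46$, attained near $\rho=2.2$.

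### 3.2 Removing the pilot error

Corollary 1 pays for the largest pilot error in the list, so one interpolating candidate can ruin it. The tournament instead pays for a geometric property of the candidate that it competes with.

Call a pair $(b,h)$ of vectors with $h\ne0$ a *$\gamma$-cube* of $\mathcal C$ if
$$
\mathbb E_\varepsilon\operatorname{dist}^2(b+\varepsilon\circ h,\mathcal C)\le\gamma^2|h|^2
\qquad\text{and}\qquad\|h\|_\infty\le\gamma|h| . \tag{7}
$$
The first condition says that most vertices of the cube lie near $\mathcal C$. The second says that no single coordinate dominates. The *cube radius* of $\mathcal C$ at $f^*$ is
$$
\omega_\gamma(\mathcal C)=\sup\big\{\|h\|_n:\ (b,h)\text{ is a $\gamma$-cube of }\mathcal C,\ |b-f^*|\le12|h|\big\},
$$
with the value zero if there is no such cube.

**Theorem 3 (Oracle inequality without pilot error).** *If $B\ge c\gamma^{-8}t^2$, then with probability at least $1-cMe^{-t^2}$ the wild tournament selects an index with*
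$$
\hat r_{\hat k}\le\min_k\Big\{c\gamma^{-4}\,(\hat r_k+\tau_n)+8\,\omega_\gamma(\mathcal C_k)\Big\}. \tag{8}
$$

See Section 5.4 for the proof. The rule needs no knowledge of the noise or of the cube radii. At a fixed tolerance and confidence level, it makes $O(M^2\log M)$ refits.

The next result shows that every cube, in every convex set, is a real obstruction.

**Theorem 4 (Necessity of the remainder).** *Let $(b,h)$ be a $\gamma$-cube of $\mathcal C_1$, and let $\mathcal C_2=\{b\}$. For any estimator $\check f$, possibly randomized, there are a function $f^*$ with $|f^*-b|\le|h|$ and a noise law satisfying (3) such that, with probability at least $3/8$,*
$$
\|\check f-f^*\|_n\ge\tfrac12\|h\|_n
\qquad\text{while}\qquad
\min(\hat r_1,\hat r_2)+\frac{\|w\|_\infty}{\sqrt n}\le2\gamma\|h\|_n .
$$

See Section 5.6 for the proof. Thus any guarantee that multiplies $\min_k\hat r_k+\|w\|_\infty/\sqrt n$ by at most $1/(8\gamma)$ needs a remainder of at least $\|h\|_n/4$ somewhere near the cube.

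### 3.3 Putting together the pieces

**Corollary 2.** *Let $\mathscr C$ be a family of closed convex sets, in any dimensions, that includes all singletons. The following are equivalent.*

*(a) There are a constant $K$ and a rule such that, for any $M\ge2$ sets from $\mathscr C$ in a common space $\mathbb R^n$, any $f^*$ and any noise satisfying (3), with probability at least $2/3$,*
$$
\hat r_{\hat k}\le K\Big(\min_k\hat r_k+\|w\|_\infty\sqrt{\log M/n}\Big).
$$

*(b) For some $\gamma>0$, no member of $\mathscr C$ has a $\gamma$-cube.*

Indeed, (b) persists when $\gamma$ is decreased, so Theorem 3 with $t^2=c\log M$ gives (a). Conversely, Theorem 4 rules out (a) if some member has a $\gamma$-cube with $\gamma<1/(4K)$. Whenever any rule achieves (a), even one with full knowledge of the sets, the black box tournament does so as well.

## 4 Some examples

### 4.1 Constrained linear regression

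Suppose that $\mathcal C$ lies in the column space of a design matrix whose hat matrix $P$ has diagonal entries at most $\ell<1$. This covers the constrained Lasso and nonnegative least squares on such a design. Then
$$
\mathbb E_\varepsilon\operatorname{dist}^2(b+\varepsilon\circ h,\mathcal C)\ge\mathbb E_\varepsilon|(I-P)(b+\varepsilon\circ h)|^2\ge(1-\ell)|h|^2 .
$$
Hence $\omega_\gamma(\mathcal C)=0$ whenever $\gamma^2<1-\ell$. The tournament competes with this candidate at the parametric price $\tau_n$, whatever other convex sets are on the list.

### 4.2 Total variation and Tikhonov constraints

Suppose that every $f\in\mathcal C$ has $\sum_i|f_{i+1}-f_i|\le\Lambda$. This includes the ball $\{f:n\sum_i(f_{i+1}-f_i)^2\le\Lambda^2\}$, so it covers the constrained forms of both the total variation and Tikhonov methods compared in [18]. If $S_i$ are the partial sums of a vector $\xi$, summation by parts gives
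$$
|\langle\xi,f-f'\rangle|\le\max_i|S_i|\,\big(\|f-f'\|_n+4\Lambda\big)\qquad\text{for }f,f'\in\mathcal C. \tag{9}
$$

**The wild criterion.** Use the default pilot and take $\xi=\varepsilon\circ(\hat f-f^*)$. Hoeffding's maximal inequality gives $\max_i|S_i|\le t\hat r\sqrt{2n}$ with probability at least $1-2e^{-t^2}$. On this event,
$$
A_n\le\frac{ct}{\sqrt n}\,\hat r\,\big(\rho(\hat r+\tau_n)+\Lambda\big).
$$
Substitute this into (6) and apply Young's inequality. For $\rho>1$ and $n\ge c_{\rho,\eta}t^2$, we obtain with probability at least $1-cMe^{-t^2}$ that
$$
\hat r_{\hat k}^2\le\big(K(\rho)+\eta\big)\min_k\hat r_k^2+c_{\rho,\eta}\frac{t^2\big(\|w\|_\infty^2+\max_k\Lambda_k^2\big)}{n}.
$$

**The tournament.** Let $(b,h)$ be a $\gamma$-cube with $\gamma\le1/2$. Apply (9) with $\xi=\varepsilon\circ h$, $f=\Pi(b+\xi)$ and $f'=\mathbb E_\varepsilon f$. By (7) and Doob's inequality,
$$
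\tfrac12|h|^2\le\mathbb E_\varepsilon\langle\xi,f-f'\rangle\le2|h|\big(\tfrac32\|h\|_n+4\Lambda\big).
$$
Therefore $\omega_\gamma(\mathcal C)\le32\Lambda/\sqrt n$ for $n\ge144$. The tournament pays only for the radius of the candidate it competes with, so the list may include radii large enough to interpolate.

## 5 Proofs

In the proofs of Theorems 1 and 3, we translate all sets so that $f^*=0$, and we condition on the magnitudes $a_i=|w_i|$. By (3), we may write $w=a\circ s$ with $s$ uniform on $\{-1,1\}^n$. Then $w'=\varepsilon\circ w$ is an independent copy of $w$. Put $\sigma=\|a\|_\infty$ and $\tau=\sigma t$.

For a given set $\mathcal C$, let $u=\Pi(w)$, $u'=\Pi(w')$ and $r=|u|=\sqrt n\,\hat r$. Define
$$
R^2=\mathbb E|u|^2,\qquad b=\mathbb Eu,\qquad h=\mathbb E[s\circ u],\qquad\Delta=\tau^{1/2}(R+\tau)^{3/2}.
$$
We also use the convex function
$$
\Psi(x)=\max_{v\in\mathcal C}\big\{\langle x,v\rangle-\tfrac12|v|^2\big\}=\tfrac12|x|^2-\tfrac12|x-\Pi x|^2 .
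$$
Its gradient is the nonexpansive map $\Pi$, so
$$
0\le\Psi(x+d)-\Psi(x)-\langle d,\Pi x\rangle\le\tfrac12|d|^2 . \tag{10}
$$

### 5.1 Proof of Theorem 1

The idea is to compare the wild refit with the unobserved replicate $u'$. We need the following concentration result. Its assertion about $|u|^2$ is of the type proved by Chatterjee [6] and by van de Geer and Wainwright [17].

**Lemma 1.** *Let $t\ge1$ and $q=t^2$. Then $\|r\|_{L^{2q}}\le c(R+\tau)$, and each variable $Z$ in the list*
$$
\Psi(w),\quad|u|^2,\quad\langle w,u\rangle,\quad\langle b,u\rangle,\quad\langle s\circ h,u\rangle,\quad\langle u,u'\rangle,\quad\langle w',u\rangle \tag{11}
$$
*satisfies $\|Z-\mathbb EZ\|_{L^q}\le c\Delta$. In particular, $|Z-\mathbb EZ|\le c\Delta$ with probability at least $1-e^{-t^2}$. When this last bound holds for $Z=|u|^2$, we also have $R+\tau\le c(r+\tau)$.*

See Section 5.2 for the proof. Apply the lemma, also with $w$ and $w'$ exchanged. With probability at least $1-ce^{-t^2}$, we have $\Delta\le c\tau^{1/2}(r+\tau)^{3/2}$ and
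$$
|u'|^2\le r^2+c\Delta,\qquad\langle u,u'\rangle\ge-c\Delta,\qquad\big|\langle w',u'-u\rangle-\langle w,u\rangle\big|\le c\Delta . \tag{12}
$$
The middle bound uses $\mathbb E\langle u,u'\rangle=|b|^2\ge0$. The rest of the proof is deterministic.

Let $\xi=\varepsilon\circ(f^*-\tilde f)$, so that the wild refit is $p=\Pi(u+\rho w'+\rho\xi)$, and put $z=p-u'$. The optimality condition for $u'$ tested at $p$, and that for $p$ tested at $u'$, give
$$
\langle w',z\rangle\le\langle u',z\rangle, \tag{13}
$$
$$
\rho\langle w',z\rangle\ge|z|^2+\langle u'-u,z\rangle-\rho\langle\xi,z\rangle . \tag{14}
$$
With $\bar r=\max(|u|,|u'|)$, these combine to give
$$
|z|^2\le\langle u+(\rho-1)u'+\rho\xi,z\rangle\le\rho\bar r|z|+\rho\langle\xi,z\rangle . \tag{15}
$$
Thus $|z|\le\rho(\bar r+|\xi|)$. Since $\bar r\le c(r+\tau)$, both $p$ and $u'$ lie in the ball that defines $A_n$. Writing $A=nA_n$, we obtain $|\langle\xi,p-u\rangle|\le A$ and $|\langle\xi,z\rangle|\le2A$.

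By definition, $n\mathcal E^\diamond_\rho=r^2-2\langle w,u\rangle+2\langle w'+\xi,p-u\rangle$. Hence (12) gives
$$
\big|n\mathcal E^\diamond_\rho-r^2-2\langle w',z\rangle\big|\le2A+c\Delta . \tag{16}
$$
It remains to bound $\langle w',z\rangle$ from both sides.

**Upper bound.** Combining (15) with $|z|^2\ge2\rho\bar r|z|-\rho^2\bar r^2$ gives $\bar r|z|\le\rho\bar r^2+2A$. By (13) and (12),
$$
\langle w',z\rangle\le\rho r^2+2A+c\rho\Delta .
$$
Substituting into (16) proves the upper bound in (6).

**Lower bound.** Let $\beta=1-\alpha(\rho)\in(0,1]$. A direct computation shows that
$$
\frac{1+\beta^2}{2\beta}=\rho-1+\beta=\sqrt{1+(\rho-1)^2}\ge\frac\rho{\sqrt2}. \tag{17}
$$
Subtracting $1-\beta$ times (13) from (14) yields
$$
(\rho-1+\beta)\langle w',z\rangle\ge|z|^2-\langle u-\beta u',z\rangle-2\rho A\ge-\tfrac14|u-\beta u'|^2-2\rho A .
$$
By (12), we have $|u-\beta u'|^2\le(1+\beta^2)r^2+c\Delta$. Using (17), we conclude that
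$$
\langle w',z\rangle\ge-\tfrac12\beta r^2-2\sqrt2A-c\Delta .
$$
Since $2+4\sqrt2<8$, substituting into (16) proves the lower bound. ∎

### 5.2 Auxiliary lemma for Theorem 1

We now prove Lemma 1. Everything is deterministic if $\sigma=0$, so assume $\sigma>0$.

**A moment inequality.** We first record a standard consequence of Talagrand's convex distance inequality [16]. That inequality implies $\mathbb E\exp(d_S(s)^2/16)\le1/\mathbb P(S)$ for every nonempty $S\subseteq\{-1,1\}^n$, where $d_S$ is the Euclidean distance to the convex hull of $S$. We claim that, for $\Phi$ convex and differentiable,
$$
\|\Phi(s)-\mathbb E\Phi(s)\|_{L^q}\le c\sqrt q\,\big\||\nabla\Phi(s)|\big\|_{L^{2q}} . \tag{18}
$$
Let $m$ be a median of $\Phi(s)$. With $S=\{\Phi\le m\}$, convexity gives $(\Phi-m)_+\le|\nabla\Phi|\,d_S$, and $\|d_S\|_{L^{2q}}\le c\sqrt q$. Hölder's inequality then controls the positive part.

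For the negative part, let $J=2\||\nabla\Phi|\|_{L^2}$. The set $\{\Phi\ge m,\ |\nabla\Phi|\le J\}$ has probability at least $1/4$, and its points are at distance at least $x/J$ from the convex hull of $\{\Phi\le m-x\}$. Hence $\mathbb P(\Phi\le m-x)\le4e^{-x^2/(16J^2)}$. Integrating this tail and replacing the median by the mean proves (18).

**The first three variables.** Let $N=\|r\|_{L^{2q}}$, which is finite because $s$ takes finitely many values. For $\lambda\in[0,1]$, define
$$
\Psi_\lambda(x)=\max_{v\in\mathcal C}\big\{\langle x,v\rangle-\tfrac{1+\lambda}2|v|^2\big\}.
$$
This function is convex, and its gradient is the maximizer, whose norm is nonincreasing in $\lambda$. Thus (18) gives $\|\Psi_\lambda(w)-\mathbb E\Psi_\lambda(w)\|_{L^q}\le c\tau N$. Moreover,
$$
\frac{\lambda}{2(1+\lambda)}|u|^2\le\Psi(w)-\Psi_\lambda(w)\le\frac\lambda2|u|^2 .
$$
The right inequality follows by taking $v=u$. The left follows from the bound $\langle w,v\rangle-\frac12|v|^2\le\Psi(w)-\frac12|v-u|^2$ on $\mathcal C$, together with $|v-u|^2+\lambda|v|^2\ge\frac\lambda{1+\lambda}|u|^2$.

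For $\lambda>0$, the variable $|u|^2$ is therefore within $\lambda|u|^2$ of $\frac2\lambda(\Psi-\Psi_\lambda)(w)$. Consequently,
$$
\big\||u|^2-R^2\big\|_{L^q}\le c\tau N/\lambda+2\lambda N^2 .
$$
Taking $\lambda=1/4$ gives $N^2\le R^2+c\tau N+N^2/2$, so $N\le c(R+\tau)$. From now on take $\lambda=\sqrt{\tau/(R+\tau)}$. This proves the claim for $|u|^2$. The claims for $\Psi(w)$ and $\langle w,u\rangle=\Psi(w)+\frac12|u|^2$ follow because $\tau N\le c\Delta$.

**The remaining variables.** Jensen's inequality gives $|b|,|h|\le R$. Flipping $s_i$ moves $u$ by at most $2a_i$, so $\|h\|_\infty\le\sigma$. Let $\zeta$ be either $s\circ h$ or a fixed vector of norm at most $R+\tau$.

The function $s\mapsto\Psi(w+\lambda\zeta)$ is convex, with gradient norm at most $2\sigma(r+R+\tau)$ on the cube. By (10), $\langle\zeta,u\rangle$ is within $\lambda(R+\tau)^2$ of $(\Psi(w+\lambda\zeta)-\Psi(w))/\lambda$. Hence (18) gives
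$$
\|\langle\zeta,u\rangle-\mathbb E\langle\zeta,u\rangle\|_{L^q}\le c\tau(R+\tau)/\lambda+2\lambda(R+\tau)^2\le c\Delta .
$$
This handles the fourth and fifth variables.

Conditioning on $u$ and rescaling the fixed vector, the same bound gives $\|\langle u,u'-b\rangle\|_{L^q}\le c\Delta N/(R+\tau)\le c\Delta$. Together with the bound for $\langle b,u\rangle$, this handles the sixth variable. For the seventh, Khintchine's inequality conditional on $u$ gives $\|\langle w',u\rangle\|_{L^q}\le c\tau N$.

The tail bounds follow from Markov's inequality. Finally, if $R^2\le r^2+c\Delta$, Young's inequality gives $(R+\tau)^2\le2r^2+\frac12(R+\tau)^2+c\tau^2$, which is the last assertion. ∎

### 5.3 Proof of Theorem 2

We place the two sets on disjoint blocks of coordinates, each set being zero outside its block. For either set, only its own block contributes to
$$
n\mathcal E^\diamond_\rho=|u|^2-2\langle w,u\rangle+2\langle w',p-u\rangle,\qquad p=\Pi(u+\rho w').
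$$
Let $m\to\infty$ along even integers.

**A set attaining the upper factor.** Fix $\kappa>0$, put $\theta=\sqrt\kappa\,m^{-3/2}$, and let
$$
\mathcal C_2=\{(x,v)\in\mathbb R\times\mathbb R^{m^2}:\ \|v\|_\infty\le\theta x\}.
$$
The projection of $(x_0,v_0)$ onto this cone is $(x,\theta x\operatorname{sign}v_0)$ with $x=(x_0+\theta\|v_0\|_1)/(1+m^2\theta^2)$, provided that $0<\theta x\le\min_i|v_{0,i}|$. Indeed, the residual is then orthogonal to this point and lies in the polar cone.

For large $m$, the formula applies to both fits. It gives $x\sim\sqrt{\kappa m}$ for $u$, and $x\sim(1+\rho)\sqrt{\kappa m}$ for $p$. Hence $|u|^2\sim\langle w,u\rangle\sim\kappa m$ and $\langle w',p\rangle\sim(1+\rho)\kappa m$, while $\langle w',u\rangle=O_P(\sqrt m)$. For every $\rho>0$, we obtain
$$
n\hat r_2^2\sim\kappa m,\qquad n\mathcal E^\diamond_\rho=(1+2\rho)\kappa m+o_P(m). \tag{19}
$$

**A set attaining the lower factor.** Let $\rho>1$, and put $\alpha=\alpha(\rho)$, $\beta=1-\alpha$ and $\lambda=\alpha/(2\beta)$. By (17), we have $\rho-1=\lambda+\alpha/2$. For $v\in\mathbb R^m$, let $\|v\|_\star$ be $\lambda\|v\|_1$ plus the sum of the $m/2$ largest values $|v_i|$. Define
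$$
\mathcal C_1=\{v:\ \|v\|_\star\le(\lambda+\tfrac12)m\}.
$$
This set contains $\{-1,1\}^m$, so $u=w$ and $n\hat r_1^2=m$.

Suppose first that $w$ and $w'$ agree in exactly $m/2$ coordinates, with indicator vector $\chi$. Then $w+\rho w'=w'\circ(\rho-1+2\chi)$, and we claim that $p=w'\circ(\alpha/2+\chi)$. This point has norm $\|p\|_\star=(\lambda+\frac12)m$, and its residual is $w'\circ(\lambda+\chi)$. The inner product of that residual with any $v$ is at most $\|v\|_\star$, with equality at $p$. This proves the claim. It follows that $\langle w',p-u\rangle=(1+\alpha)m/2$, and so $n\mathcal E^\diamond_\rho=\alpha m$.

In general, changing $O_P(\sqrt m)$ signs of $w'$ brings us to this case. The change moves $w'$ and $p$ by $O_P(m^{1/4})$, so $n\mathcal E^\diamond_\rho=\alpha m+O_P(m^{3/4})$. Comparing with (19), any $\kappa$ with $1/K(\rho)<\kappa<1/K$ proves the theorem for $\rho>1$.

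**Scales $\rho\le1$.** Take $\mathcal C_1=[-1,1]^m$, so that again $u=w$. Now $p-u$ equals $\rho w'$ where $w$ and $w'$ disagree, and is zero elsewhere. Thus $n\mathcal E^\diamond_\rho=(\rho-1)m+o_P(m)$. With probability tending to one, this lies below (19) for any fixed $\kappa>0$. Take $\kappa<1/K$. ∎

### 5.4 Proof of Theorem 3

We show that a good candidate without large cubes beats every distant rival. Let $\mathcal G$ be the event that the first five variables in (11) satisfy the bounds of Lemma 1 for all $M$ sets. It depends only on $w$ and has probability at least $1-5Me^{-t^2}$. The next two lemmas concern the exact quantities (5), with $G=|\hat f_j-\hat f_k|>0$.

**Lemma 2.** *On $\mathcal G$, suppose that $\mu:=(r_k+\tau)/G\le1$. Then, for a universal constant $c_0\ge1$:*

*(a) $\sqrt{X_{kk}}+\|y-\hat f_k\|_\infty\le c_0\mu G$.*

*(b) $X_{jk}\le2V_{jk}+c_0\sqrt\mu\,G^2$ and $|L_{jk}|\le c_0\sqrt\mu\,G^2$.*

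*(c) $Q_{jk}\le G\sqrt{2X_{jj}}+X_{jj}+c_0\sqrt\mu\,G^2$.*

*(d) Given $y$, every variable averaged in the match between $j$ and $k$ has standard deviation at most $c_0G^2$.*

**Lemma 3.** *For every $y$, we have $D_{jk}+D_{kj}\ge2G^2$.*

See Section 5.5 for the proofs. To interpret Lemma 2(c), put $b_{jk}=\mathbb E_\varepsilon F_{jk}$ and $h_{jk}=\mathbb E_\varepsilon[\varepsilon\circ F_{jk}]$. The conditional mean of the $i$th coordinate of $F_{jk}$ given $\varepsilon_i$ is $(b_{jk})_i+\varepsilon_i(h_{jk})_i$, and $Q_{jk}$ is the sum of the expected conditional variances. Therefore
$$
Q_{jk}=\mathbb E_\varepsilon|F_{jk}-b_{jk}-\varepsilon\circ h_{jk}|^2=V_{jk}-|h_{jk}|^2 . \tag{20}
$$
So part (c) says that a method which stays still under its own wild noise can vary only by tracing out a cube.

Work on $\mathcal G$. Let $k$ attain the minimum in (8), which we may assume is finite, and put
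$$
G_0=c_1\gamma^{-4}(r_k+\tau)+8\sqrt n\,\omega_\gamma(\mathcal C_k).
$$
Choose the universal constant $c_1$ so large that $G>G_0$ implies $c_0\sqrt\mu\le\delta/2$. Note also that $\delta\le1/1200$.

Consider the matches of $k$ against rivals $j$ with $G>G_0$. By Lemma 2(d), Chebyshev's inequality and our choice of $B$, each group mean is within $\delta^2G^2/100$ of its target with probability at least $3/4$. By Hoeffding's inequality, each median has this accuracy with probability at least $1-e^{-t^2}$. Outside an event of conditional probability $cMe^{-t^2}$, all estimates in these matches are this accurate. Their square roots are then accurate to $\delta G/10$. We show that $k$ wins each of these matches.

**Round 1.** By Lemma 2(a), $k$ is not flagged. If $j$ is flagged, then $k$ wins. Otherwise,
$$
\sqrt{X_{jj}}\le1.1\,\delta G,\qquad\|y-\hat f_j\|_\infty\le\delta G . \tag{21}
$$

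**Round 2.** Suppose that $k$ were flagged. Then $Q_{kj}\le4\delta G^2=\gamma^2G^2/75$, and (20) gives
$$
|h_{kj}|^2\ge\big(\tfrac1{50}-5\delta\big)G^2\ge G^2/64 .
$$
Since $F_{kj}\in\mathcal C_k$, the pair $(b_{kj},h_{kj})$ satisfies the first condition in (7). Flipping one sign and using nonexpansiveness gives
$$
\|h_{kj}\|_\infty\le\|y-\hat f_j\|_\infty\le\delta G\le\gamma|h_{kj}|,
$$
which is the second condition. Finally, $\mathbb E_\varepsilon|y^j-y^k|^2=2G^2$, so
$$
|b_{kj}|\le\mathbb E_\varepsilon|F_{kj}-F_{kk}|+\sqrt{X_{kk}}+r_k\le(\sqrt2+\delta)G\le12|h_{kj}| .
$$
Hence $\sqrt n\,\omega_\gamma(\mathcal C_k)\ge G/8$, which contradicts $G>G_0$. So $k$ is not flagged.

By Lemma 2(c) and (21), the estimate of $Q_{jk}$ is at most $3\delta G^2$. Thus either $j$ is flagged and $k$ wins, or the estimate of $V_{jk}$ is below $G^2/50$.

**Round 3.** In the remaining case, Lemma 2(b) gives $X_{jk}\le(\frac1{25}+\delta)G^2$ and $|L_{jk}|\le\delta G^2$. Hence $D_{jk}\le0.7G^2$, and Lemma 3 gives $D_{kj}\ge1.3G^2$. Both are estimated to within $\delta G^2$, so only $j$ is flagged and $k$ wins.

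We have shown that $k$ beats every candidate at distance more than $G_0$. The score of $k$ is therefore at most $G_0$, whereas each such candidate has score more than $G_0$. Thus $|\hat f_{\hat k}-\hat f_k|\le G_0$, and (8) follows from the triangle inequality. ∎

### 5.5 Auxiliary lemmas for Theorem 3

Put $g=\hat f_j-\hat f_k$ and $z=y^j-y^k=(1-\varepsilon)\circ g$. Then $\mathbb E_\varepsilon z=g$ and $\mathbb E_\varepsilon|z|^2=2G^2$. Writing $\Psi_j,\Psi_k$ for the function $\Psi$ of the two sets, we also have $T_{jk}=2(\Psi_j-\Psi_k)$.

#### 5.5.1 Proof of Lemma 2

For $l,m\in\{j,k\}$, we have $y^l=w'+(1-\varepsilon)\circ u_l$. Nonexpansiveness and (10) give
$$
|F_{ml}-u'_m|\le2r_l,\qquad|\Psi_m(y^l)-\Psi_m(w')|\le2r_l\big(|u'_m|+r_l\big). \tag{22}
$$
Since $r_j\le r_k+G\le2G$, on $\mathcal G$ we have $R_k+\tau\le c\mu G$, $R_j+\tau\le cG$ and $\Delta_j,\Delta_k\le c\sqrt\mu\,G^2$. In this proof, $\approx$ denotes equality up to an error of at most $c\sqrt\mu\,G^2$.

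**Part (a).** By (22), we have $\sqrt{X_{kk}}\le R_k+3r_k$. Also, $\|y-\hat f_k\|_\infty\le\sigma+r_k$.

**Part (b).** Write $u,u',b,h,R$ for the quantities attached to $\mathcal C_j$, and put $V=R^2-|b|^2$. The sign vector of $w'$ is $\varepsilon\circ s$, so $\mathbb E_\varepsilon u'=b$ and $\mathbb E_\varepsilon[\varepsilon\circ u']=s\circ h$. By (22), the vectors $F_{jk}$, $b_{jk}$ and $h_{jk}$ are within $2\mu G$ of $u'$, $b$ and $s\circ h$, respectively. Using (20) and the event $\mathcal G$, we find that
$$
V_{jk}\approx V,\qquad Q_{jk}\approx V-|h|^2,\qquad X_{jk}\approx R^2-2\langle b,u\rangle+|u|^2\approx2V . \tag{23}
$$
This proves the first bound. For the second, (22) and $\mathcal G$ give $\mathbb E_\varepsilon\Psi_m(y^k)\approx\mathbb E_\varepsilon\Psi_m(w')\approx\Psi_m(w)$ for both $m=j$ and $m=k$.

**Part (c).** Firm nonexpansiveness of $\Pi_j$ states that $|F_{jj}-F_{jk}-z/2|\le|z|/2$. With $d=F_{jk}-\hat f_j$, it follows that
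$$
|d+z/2|\le|z|/2+|F_{jj}-\hat f_j| .
$$
Taking $L^2$ norms over $\varepsilon$ and squaring gives
$$
X_{jk}+\mathbb E_\varepsilon\langle d,z\rangle\le G\sqrt{2X_{jj}}+X_{jj}. \tag{24}
$$
Since $|g-u|\le\mu G$, on $\mathcal G$ we have
$$
\mathbb E_\varepsilon\langle d,z\rangle=\langle b_{jk}-u-h_{jk},g\rangle\approx\langle b-u-s\circ h,u\rangle\approx-V-|h|^2 .
$$
By (23), the left side of (24) is therefore $\approx V-|h|^2\approx Q_{jk}$.

**Part (d).** Lemma 1 with $q=2$ shows that $|u'_m|$ has $L^4$ norm at most $cG$, and that $\Psi_m(w')$ has standard deviation at most $cG^2$. The claim follows from (22) and $r_l\le2G$. ∎

#### 5.5.2 Proof of Lemma 3

Convexity gives $\Psi_j(y^j)-\Psi_j(y^k)\ge\langle F_{jk},z\rangle$ and $\Psi_k(y^j)-\Psi_k(y^k)\le\langle F_{kj},z\rangle$. Since $T_{kj}=-T_{jk}$, the Cauchy–Schwarz inequality yields
$$
\begin{aligned}
-(L_{jk}+L_{kj})&=\mathbb E_\varepsilon\big[T_{jk}(y^j)-T_{jk}(y^k)\big]\ge2\,\mathbb E_\varepsilon\langle F_{jk}-F_{kj},z\rangle\\
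&\ge2G^2-2\sqrt2\,G\big(\sqrt{X_{jk}}+\sqrt{X_{kj}}\big).
\end{aligned}
$$
The claim follows because $2\sqrt2<3$. ∎

### 5.6 Proof of Theorem 4

Give the estimator the data $y=b+s\circ h$, where $s$ is a uniform sign vector. By (7) and Markov's inequality, the event $E=\{\operatorname{dist}(y,\mathcal C_1)\le2\gamma|h|\}$ has probability at least $3/4$. Since $|y-b|=|h|$, at least one of the events
$$
E\cap\{|\check f-b|\ge|h|/2\}\qquad\text{and}\qquad E\cap\{|\check f-y|\ge|h|/2\}
$$
has probability at least $3/8$.

In the first case, take $f^*=b$ and $w=s\circ h$. Then $\hat r_2=0$ and $\|w\|_\infty\le\gamma|h|$.

In the second case, fix a sign vector $s\in E$ given which the second event has conditional probability at least $3/8$. Take $f^*=b+s\circ h$ and $w=0$. Then $\hat r_1\le2\gamma\|h\|_n$. ∎

## 6 Discussion

When the pilot error is negligible, wild refitting selects among convex constraints within a constant factor of the best candidate exactly when its noise scale exceeds one. Refitting the candidates on each other's wild data removes the pilot error. What remains is the ambiguity between signal and noise on a coordinate cube, which no method can resolve.

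Our upper and lower bounds place the leading constant in (8) between the orders $\gamma^{-1}$ and $\gamma^{-4}$, and we have not determined the exponent. The numerical thresholds in the tournament were chosen for the proof and have not been tested in practice. The examples in Theorem 2 use Rademacher noise, so better constants may hold for Gaussian noise.

Theorem 1 also relies on the constrained form of the estimator. For the ridge estimate $\hat f=\theta y$, with $f^*=0$, Rademacher noise and perfect residuals, we have $\hat r^2=\theta^2$ but $\mathcal E^\diamond_\rho\to\theta^2+2(\rho-1)\theta$. When $\rho>1$, the upper bound in (6) therefore fails for small $\theta$. The wild criterion has a guarantee for tuning the radius of a constraint that it lacks for tuning the weight of a penalty.
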